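# A shortest path algorithm for parallel identical machine scheduling with preemption, agreeable data and convex criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preemptive scheduling of $n$ jobs with integer release dates and processing times on $m$ identical machines. The data are agreeable: the jobs can be numbered so that release dates and processing times are non-decreasing and marginal costs are non-increasing. The basic case is $P|pmtn,r_j,p_j=p|\sum C_j$. Baptiste et al. (2007) solved it by linear programming and raised the question of a combinatorial algorithm. We give such an algorithm for every agreeable sum of non-decreasing convex piecewise linear costs with integer breakpoints and slopes. It uses shortest paths and performs $O(n^2\log n\log(2p_{\max}))$ operations, whatever the number of machines. It rests on a negative cycle condition for optimality, which also yields a min–max formula. Convexity cannot be dropped: with one concave cost function common to all jobs, the problem is NP-hard already for two machines and equal processing times.

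## 1. Introduction

### 1.1. Definition of the problem

Jobs $1,\dots,n$ have to be processed on $m\le n$ identical machines. Job $j$ has an integer release date $r_j\ge0$ and an integer processing time $p_j\ge1$. It may be interrupted and moved, but it never uses two machines at once. We minimize $\sum f_j(C_j)$, where $C_j$ is the completion time of job $j$.

Each $f_j$ vanishes at $0$ and is linear between consecutive integers. Its *marginal costs* $c_j(t)=f_j(t+1)-f_j(t)$, for $t=0,1,\dots$, are non-negative integers. An instance is *agreeable* if
$$r_1\le\dots\le r_n,\qquad p_1\le\dots\le p_n,\qquad c_1(t)\ge\dots\ge c_n(t)\ \text{ for all }t.$$
It is *convex* if every $c_j$ is non-decreasing. Running times count arithmetic operations, comparisons and evaluations of a marginal cost.

### 1.2. Related works

Problem $P2|pmtn,r_j|\sum C_j$ is NP-hard (Du et al., 1990), and so is $P|pmtn,r_j,p_j=p|\sum w_jC_j$ (Leung and Young, 1990). Herrbach and Leung (1990) solved $P2|pmtn,r_j,p_j=p|\sum C_j$ in $O(n\log n)$ time.

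For any number of machines, Baptiste et al. (2007) reduced the latter problem to a linear program with $O(nm)$ variables and constraints. The method of Tardos (1986) then gave them an $O(n^5m^5)$ bound. Their final remarks raise the question of a more efficient, combinatorial algorithm that does not depend on linear programming. To our knowledge this question has remained open. Prot et al. (2013) extended the linear program to agreeable instances through permutation flow shop-like schedules, and Kravchenko and Werner (2009) gave one for uniform machines.

Once the completion times are known, finding a schedule is a maximum flow problem (Horn, 1974). Baptiste et al. (2007, Lemma 1) also use a flow, in which a job pays for its last time slot, to round a given optimal schedule to an integral one. Our graph charges last slots in a similar way, but it serves to find the completion times.

### 1.3. Contribution of the paper

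Our main result, Theorem 3, is that every agreeable convex instance can be solved without linear programming in $O(n^2\log n\log(2p_n))$ operations. When $m$ is proportional to $n$, this is within logarithmic factors of the time needed to write down the linear program. The algorithm is not strongly polynomial. For small $m$, interior point methods that exploit small treewidth (Dong et al., 2021) may be asymptotically faster.

In Section 2, we attach a graph on $n+1$ vertices to every integral schedule whose completion times follow the job order. We prove that the schedule is optimal exactly when this graph has no negative cycle. In Section 3, we show that one shortest path restores optimality after a unit change in the data. The algorithm then follows by scaling, a technique borrowed from minimum cost flows (Edmonds and Karp, 1972; Minoux, 1986).

Section 4 proves NP-hardness for a concave criterion. Hence, unless P = NP, Theorems 2 and 3(1) of Prot et al. (2013, arXiv numbering) need an additional hypothesis such as convexity. Section 5 treats the classical criteria and Section 6 concludes.

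## 2. An optimality condition

In Sections 2 and 3, all instances are agreeable and convex. We also assume $c_j(t)>0$, an assumption removed in the proof of Theorem 3.

Let $S_j$ be the set of times at which job $j$ runs. A *piece* is a maximal interval of $S_j$. If no time lies in more than $m$ of these sets, a left-to-right sweep assigns every piece to a machine, so the sets describe the schedule. Job $j$ is *alive* in $[r_j,C_j)$, and it *waits* when it is alive and does not run. *Slot* $t$ is the interval $[t,t+1)$. A schedule is *integral* if every $S_j$ is a union of slots. It is *ordered* if it is integral and $C_1\le\dots\le C_n$.

We first recall the exchange argument of Prot et al. (2013).

**Lemma 1.** *Suppose that a schedule meets deadlines $D_1,\dots,D_n$, and that $j<k$ and $D_j>D_k$. After swapping $D_j$ and $D_k$, the deadlines can still be met by changing only $S_j$ and $S_k$, and $\sum f_i(D_i)$ does not increase. With integer deadlines, integrality is preserved.*

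**Proof.** The part of $S_j$ after $D_k$ lies in $S_j\setminus S_k$. We have $|S_j\setminus S_k|\le|S_k\setminus S_j|$ because $p_j\le p_k$. Give this part to $k$, and give $j$ an equal amount of $S_k\setminus S_j\subseteq[r_j,D_k)$. The cost does not increase because $f_j-f_k$ is non-decreasing. ∎

Next we define a lower bound. For a list of non-negative numbers, padded with zeros, let $\operatorname{top}$ be the sum of its $m$ largest entries. Inserting the entries from right to left gives
$$\operatorname{top}(z_1,\dots,z_k)=\sum_{i=1}^k\bigl(z_i-\text{the $m$-th largest of }z_{i+1},\dots,z_k\bigr)^+.\tag{1}$$

Let $\alpha_1,\dots,\alpha_n\ge0$ and $\alpha_0=0$. Let $\theta_j(t)$ be the $m$-th largest of the numbers $\alpha_k$ with $k>j$ and $r_k\le t$, or $0$ if there are fewer than $m$ of them. Put
$$G_j(C)=f_j(C)-\int_{r_j}^{C}(\alpha_j-\theta_j(t))^+\,dt,\qquad L(\alpha)=\sum_j\Bigl(\alpha_jp_j+\inf_{C\ge r_j}G_j(C)\Bigr).$$
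Since $c_j$ and $\theta_j$ are non-decreasing, $G_j$ is convex.

In an ordered schedule, the symbol $0$ stands for idle time. Let $A_t$ consist of $0$ and the jobs waiting in slot $t$. Let $B_t$ consist of the jobs running in slot $t$, together with $0$ if a machine is idle in that slot.

**Lemma 2.** *Every schedule costs at least $L(\alpha)$. An ordered schedule costs exactly $L(\alpha)$ if and only if*
$$\alpha_i\le\alpha_k\quad\text{for all }t,\ i\in A_t,\ k\in B_t,\tag{2}$$
$$\theta_j(C_j-1)+c_j(C_j-1)\le\alpha_j\le\theta_j(C_j)+c_j(C_j)\quad\text{for all }j.\tag{3}$$

**Proof.** By Lemma 1, it is enough to bound $\sum f_j(C_j)$ for feasible deadlines $C_1\le\dots\le C_n$. If $j$ is alive at time $t$ with respect to these deadlines, so is every released job $k>j$. By (1),
$$\sum_j\alpha_jp_j\le\int\operatorname{top}(\alpha_j: j\text{ alive at }t)\,dt=\sum_j\int_{r_j}^{C_j}(\alpha_j-\theta_j(t))^+dt.$$
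Therefore $\sum f_j(C_j)\ge\sum_j(\alpha_jp_j+G_j(C_j))\ge L(\alpha)$.

For an ordered schedule, the first inequality is tight exactly when (2) holds. The second is tight exactly when each $G_j$ has slope at most $0$ in slot $C_j-1$ and at least $0$ in slot $C_j$. Since $c_j>0$, this is (3). ∎

A vector $\alpha\ge0$ satisfying (2) and (3) is a *certificate* of the schedule.

Let $u(j)$ and $v(j)$ be the smallest and the largest job with completion time $C_j$. Job $j$ is *first* if $j=u(j)$, and *last* if $j=v(j)$.

**Definition 1.** The *exchange graph* of an ordered schedule has vertices $0,1,\dots,n$. Each slot $t\le C_n$ contributes the following arcs:

1. a *swap arc* $i\to k$ of length $0$, for $i\in A_t$ and $k\in B_t$;
2. an *extension arc* $i\to k$ of length $c_i(t)$, if $i$ is last, $C_i=t$ and $k\in B_t$;
3. a *shrink arc* $i\to k$ of length $-c_k(t)$, if $k$ is first, $C_k=t+1$ and $i\in A_t$.

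To *apply* an arc $i\to k$ of slot $t$ is to take this slot from $k$ and give it to $i$. A simple path or cycle is *clean* if no job is both entered by a shrink arc and left by an extension arc.

The restriction to first and last jobs is essential. Take two machines and three jobs of length $2$ released at $0$. The completion times $2,2,4$ minimize $\sum C_j$. If job $2$ were also allowed to shrink, the cycle $3\to2\to0\to3$ would have length $-1$.

**Lemma 3.**

1. *If $i<k$ and $C_i=C_k$, then $S_i=S_k$ or there is a swap arc $i\to k$.*
2. *A shrink arc $i\to h$ and an extension arc $h\to k$ have non-negative total length. They can be bypassed by a simple path from $i$ to $k$ of at most two swap arcs.*
3. *Let $P$ be a clean cycle, or a clean path from $0$ to a job $j$. Applying its arcs gives an integral schedule with the same processing times, except that $j$ loses one unit in the path case. This schedule meets integer deadlines $D$ for which $\sum f_i(D_i)-\sum f_i(C_i)$ is the length of $P$. The only inversions of $D$ are disjoint pairs $(i,i+1)$.*

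**Proof.** 1. If $S_i\ne S_k$, some slot lies in $S_k\setminus S_i$, because $p_i\le p_k$. Job $i$ waits in this slot.

2. Let $t=C_h$. The total length is $c_h(t)-c_h(t-1)\ge0$. If $i=k$, $k\in B_{t-1}$ or $i\in A_t$, at most one swap arc is needed. Otherwise, it suffices to find $g\in B_{t-1}\cap A_t$ and use $i\to g\to k$.

If $0\in B_{t-1}$, take $g=0$. If not, $m-1$ jobs other than $h$ run in slot $t-1$. Job $h$ is both first and last, so these jobs and $i$ are still alive in slot $t$. In that slot, one machine runs $i$, and another is idle or runs $k$. Hence one of the $m-1$ jobs waits, and we take it as $g$.

3. Put $D_i=C_i+1$ if $P$ leaves $i$ by an extension arc, $D_i=C_i-1$ if $P$ enters $i$ by a shrink arc, and $D_i=C_i$ otherwise. A job gains only a slot in which it did not run, and this slot lies in $[r_i,D_i)$. Only an arc entering $0$ can raise the load of a slot. There is at most one such arc, and its slot has an idle machine. The claims on processing times and cost follow.

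Finally, $i<k$ and $D_i>D_k$ force $i$ to be extended, $k$ to be shrunk and $C_k=C_i+1$. Thus $k=i+1$. These pairs are disjoint because $P$ is clean. ∎

A *potential* is a vector $\pi$ with $\pi_0=0$ such that $\pi_i\le\pi_k+\lambda$ for every arc $i\to k$ of length $\lambda$. A potential involves the costs of first and last jobs only, whereas (3) concerns every job. The next lemma closes this gap.

**Lemma 4.** *Every certificate is a potential. Conversely, let $\pi$ be a potential, and put $a(t)=\max_{i\in A_t}\pi_i$ and $b(t)=\min_{k\in B_t}\pi_k$. For $j=n,\dots,1$, define*
$$\alpha_j=\min\bigl\{\max(\pi_j,\pi_{u(j)}),\ \theta_j(C_j)+c_j(C_j)\bigr\}.\tag{4}$$
*Then $\alpha$ is a certificate, and*
$$\alpha_i\le a(t)\ \text{ for }i\in A_t,\qquad \alpha_k\ge b(t)\ \text{ for }k\in B_t.\tag{5}$$

**Proof.** Let $\alpha$ be a certificate and $t=C_j$. If $j$ is first, the jobs defining $\theta_j(t-1)$ are exactly the other jobs alive in slot $t-1$. Then (2) gives $\theta_j(t-1)=\max_{i\in A_{t-1}}\alpha_i$. If $j$ is last, the jobs defining $\theta_j(t)$ are exactly those alive in slot $t$. Then (2) gives $\theta_j(t)=\min_{k\in B_t}\alpha_k$. So (2) and (3) imply the inequalities of all arcs.

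For the converse, note that (4) is well defined, as $\theta_j$ depends only on $\alpha_{j+1},\dots,\alpha_n$. The swap arcs give $0\le a(t)\le b(t)$. Thus (5) holds for vertex $0$, and once it holds for all jobs it implies (2) and $\alpha\ge0$. We prove (3) and (5) for job $j$, assuming them for all larger jobs. Write $t=C_j$, $u=u(j)$ and $v=v(j)$.

At most $m-1$ of the jobs defining $\theta_j(t-1)$ run in slot $t-1$, and the others wait. So $\theta_j(t-1)\le a(t-1)$, and the shrink arcs into $u$ give
$$\theta_j(t-1)+c_j(t-1)\le a(t-1)+c_u(t-1)\le\pi_u.$$
In slot $t$, either a machine is idle and $b(t)=0$, or $m$ jobs larger than $j$ run. So $\theta_j(t)\ge b(t)$, and the extension arcs out of $v$ give
$$\theta_j(t)+c_j(t)\ge b(t)+c_v(t)\ge\pi_v.$$
Since $\theta_j+c_j$ is non-decreasing, (3) holds. Moreover,
$$\min(\pi_j,\pi_v)\le\alpha_j\le\max(\pi_j,\pi_u).$$

If $\pi_u>\pi_j$, there is no swap arc $u\to j$, so $S_u=S_j$ by Lemma 3(1). Then $u$ waits whenever $j$ waits. This proves the first part of (5). If $\pi_j>\pi_v$, then likewise $S_j=S_v$, and $v$ runs whenever $j$ runs. This proves the second part. ∎

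We can now state the optimality condition.

**Theorem 1.** *Consider an agreeable convex instance with positive marginal costs. For an ordered schedule, the following are equivalent:*

1. *it is optimal among integral schedules;*
2. *its exchange graph has no negative cycle;*
3. *it has an integer certificate;*
4. *it is optimal among all preemptive schedules.*

**Proof.** Suppose that there is a negative cycle, and take a simple one with the fewest shrink arcs. It is clean. Otherwise, a bypass would give a negative closed walk with fewer shrink arcs, and hence such a simple cycle. By Lemma 3(3), applying it improves the schedule. Thus 1 implies 2.

Vertex $0$ has a swap arc to every job. Under 2, the negatives of the distances from $0$ form an integer potential, and Lemma 4 gives 3. By Lemma 2, 3 implies 4, and 4 implies 1 trivially. ∎

## 3. Updating an optimal schedule

An *elementary change* modifies one job $j$ of an instance $I$ in one of three ways:

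- **(a)** $p_j$ decreases by one;
- **(b)** $r_j$ decreases by one;
- **(c)** $c_j$ is replaced with $c'_j$, where $c'_j(t)\le c_j(t)\le c'_j(t+1)$ for all $t$.

The result $I'$ must again be an agreeable convex instance with positive marginal costs. Primes refer to $I'$ and unprimed symbols to $I$.

**Theorem 2.** *Given an ordered schedule $S$ of $I$ with a certificate, one shortest path computation yields an ordered schedule of $I'$ with a certificate. If $S$ has $O(n)$ pieces, the update takes $O(n\log n)$ operations and adds $O(n)$ pieces.*

**Proof.** Let $\Gamma$ be the exchange graph of $S$ for $I$. In cases (b) and (c), $S$ is also feasible for $I'$, with exchange graph $\Gamma'$. If $j$ is not last in case (c), no arc becomes shorter. The old certificate is then a potential of $\Gamma'$, and Lemma 4 concludes. We exclude this situation from now on.

**Distances.** Add a source $s$ to $\Gamma$. In case (a), it has one arc $s\to0$ of length $0$. Put $t=r_j-1$ in case (b) and $t=C_j$ in case (c). In these two cases, $s$ receives a copy of each arc of slot $t$ that leaves $j$ in $\Gamma'$.

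Every vertex is reachable from $s$. It suffices to show that $0$ is reachable from any set $B_\tau$. If $0\notin B_\tau$, let $k=\max B_\tau$. Either $k=v(k)$, or $S_k\ne S_{v(k)}$ and Lemma 3(1) gives an arc $k\to v(k)$. From $v(k)$ we reach all of $B_{C_k}$, where $C_k>\tau$. Repeating this, we reach $0$.

Let $\delta(i)$ be the distance from $s$ to $i$, and put
$$\ell=\delta(j),\qquad \pi_i=\delta(0)-\delta(i).$$
Then $\pi$ is a potential of $\Gamma$. If $\ell\ge0$ in case (b) or (c), it is also a potential of $\Gamma'$, so we keep $S$ and use Lemma 4. In these two cases we may therefore assume $\ell<0$.

**The new schedule.** Let $P$ be a simple shortest path from $s$ to $j$ with the fewest shrink arcs. In case (a), delete $s$ to get a path from $0$ to $j$. In cases (b) and (c), identify $s$ with $j$ to get a cycle of $\Gamma'$. We claim that the result is clean. A shrink arc could be followed by an extension arc in three ways.

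- Both are arcs of $\Gamma$, consecutive on $P$. Their bypass contradicts the choice of $P$.
- In case (b), the shrink arc leaves $s$. Take the bypass in $\Gamma'$. If it starts with an arc of slot $t$, it contradicts the choice of $P$. Otherwise it lies in $\Gamma$, and with the rest of $P$ it forms a closed walk of length at most $\ell<0$.
- In case (c), the shrink arc is the final arc of $P$. With the initial arc, it has total length $c'_j(t)-c_j(t-1)\ge0$. The bypass again gives a negative closed walk in $\Gamma$.

As $\Gamma$ has no negative cycle, the claim holds. Apply $P$, and remove the inversions of the deadlines with Lemma 1 for $I'$. We get an integral schedule of $I'$ meeting sorted deadlines of cost at most $F+\ell$, where $F=\sum f'_i(C_i)$.

It remains to find $\alpha$ such that
$$L'(\alpha)\ge F+\ell.\tag{6}$$
Indeed, Lemma 2 then shows that the new schedule is optimal. Its deadlines are its completion times, since marginal costs are positive. So it is ordered, and $\alpha$ is a certificate of it.

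**Case (a).** Take $\alpha$ from Lemma 4 for $I$ and $\pi$, so that $L(\alpha)=F$. Since $I'$ is agreeable, $p_i<p_j$ for all $i<j$. Lemma 3(1) gives $\pi_{u(j)}\le\pi_j$, hence $\alpha_j\le\pi_j=-\ell$. Now $L'(\alpha)=L(\alpha)-\alpha_j$ proves (6).

**Case (b).** Take $\alpha$ in the same way and put $z=\delta(0)$. In $I$, the jobs released by time $t$ are exactly $1,\dots,j-1$.

Each $i\in A_t$ has in $\Gamma$ a copy of every arc leaving $s$. So $\delta(i)\ge0$, that is, $\pi_i\le z$. In particular $z\ge0$. The arcs leaving $s$ give $\pi_k\ge z$ for $k\in B_t$. They also give $\pi_u\ge z+c_u(t)$ if $u$ is first and $C_u=t+1$. By (5),
$$\alpha_i\le z\le\alpha_k\quad\text{for }i\in A_t,\ k\in B_t.\tag{7}$$

We have $\pi_j=z-\ell>z$. If $\pi_{u(j)}>\pi_j$, then $S_{u(j)}=S_j$, so $u(j)\in A_t$ and $\pi_{u(j)}\le z$, a contradiction. Hence $\alpha_j\le z-\ell$. The number $y=\min(\alpha_j,z)$ therefore satisfies $y\ge\alpha_j+\ell$.

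For $k>j$ we have $G'_k=G_k$. The convex function $G'_j$ equals $G_j-\alpha_j$ on $[r_j,\infty)$, and is still minimal at $C_j$.

For $i<j$, the function $\theta_i$ changes only in slot $t$. Let $\tilde\theta_i$ be the $m$-th largest of $\alpha_{i+1},\dots,\alpha_{j-1},y$. Then
$$\theta_i(t)\le\tilde\theta_i\le\theta'_i(t)\le\theta_i(t+1).$$
Using $\tilde\theta_i$ in slot $t$ thus defines a convex function $\tilde G_i\le G'_i$.

We check that $C_i$ minimizes $\tilde G_i$. Only the left inequality of (3) can be affected, and only if $C_i=t+1$. In that case, at most $m-1$ of the jobs $i+1,\dots,j-1$ run in slot $t$, and the others wait. So $\tilde\theta_i\le z$ by (7), and (4) gives
$$\alpha_i\ge\min\{\pi_{u(i)},\ \theta_i(t+1)+c_i(t+1)\}\ge\tilde\theta_i+c_i(t),$$
as required.

Let $Z$ be the list of the values $\alpha_i$ with $i<j$ and $C_i>t$. By (7), $\operatorname{top}(Z,y)=\operatorname{top}(Z)$. Using (1) twice, we obtain
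$$\begin{aligned}L'(\alpha)-L(\alpha)&\ge-\alpha_j+\sum_{i<j,\ C_i>t}\bigl[(\alpha_i-\theta_i(t))^+-(\alpha_i-\tilde\theta_i)^+\bigr]\\&=-\alpha_j+\operatorname{top}(Z)-\bigl(\operatorname{top}(Z,y)-y\bigr)=y-\alpha_j\ge\ell .\end{aligned}$$

**Case (c).** In $\Gamma$, the cycle found above has length $\ell+c_j(t)-c'_j(t)\ge0$. Let $I''$ be obtained from $I'$ by raising the single value $c'_j(t)$ to $c'_j(t)-\ell$. This number is at most $c_j(t)\le c'_j(t+1)$, so $I''$ is agreeable and convex.

The vector $\pi$ is a potential of the exchange graph of $S$ for $I''$. Indeed, only the extension arcs of $j$ can be shorter than in $\Gamma$, and for $k\in B_t$ we have $\delta(k)\le c'_j(t)=\delta(j)+c''_j(t)$. Lemma 4 for $I''$ gives $\alpha$ with $L''(\alpha)=F$. Since $f'_j\ge f''_j+\ell$ everywhere, (6) follows.

**Running time.** Cut the time axis at the release dates and at the endpoints of pieces. This gives $O(n)$ segments, on each of which $A_\tau$ and $B_\tau$ are constant. The sets $\{\tau:i\in A_\tau\}$ and $\{\tau:k\in B_\tau\}$ consist of $O(n)$ intervals in total.

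Take two balanced binary trees whose leaves are the segments. Direct the first towards its leaves and the second towards its root. Each interval splits into $O(\log n)$ subtrees. Add the following arcs:

- from $i$ to the roots of the subtrees forming $\{\tau:i\in A_\tau\}$ in the first tree;
- from each leaf of the first tree to the same leaf of the second;
- from the roots of the subtrees forming $\{\tau:k\in B_\tau\}$ in the second tree to $k$;
- from each last job $i$ to the leaf of slot $C_i$ in the second tree, with length $c_i(C_i)$;
- from the leaf of slot $C_k-1$ in the first tree to each first job $k$, with length $-c_k(C_k-1)$.

Unspecified lengths are $0$. The paths between vertices of $\Gamma$ whose inner nodes are tree nodes represent exactly the arcs of $\Gamma$. This graph has $O(n)$ nodes and $O(n\log n)$ arcs.

The old certificate is a potential by Lemma 4. Extend it to the tree nodes in reverse topological order: give each node the minimum, over its outgoing arcs, of the length plus the value of the head. Dijkstra's algorithm with Fibonacci heaps (Fredman and Tarjan, 1987) then finds $\delta$ and $P$ in $O(n\log n)$ operations, using the pairs (reduced length, number of shrink arcs) in lexicographic order.

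Applying $P$ and removing the disjoint inversions moves $O(n)$ slots and needs only scans of the pieces. Finally, the jobs defining $\theta_j(C_j)$ form an interval whose two ends are monotone in $j$. A balanced search tree therefore evaluates (4) in $O(n\log n)$ operations. ∎

Repeated updates could accumulate pieces. The following routine prevents this, and is needed only for the running time.

**Lemma 5.** *An integral schedule with $N$ pieces can be turned, in $O(N\log N)$ operations, into an integral schedule with fewer than $32n$ pieces in which no job completes later.*

**Proof.** Assign the pieces to machines. A *link* consists of the end of a piece and the start of the next piece on the same machine. There are at least $N-n$ links. We shift links, moving both endpoints by the same amount, while the endpoints of each job $j$ stay in weakly increasing order inside $[r_j,C_j]$. This creates no overlap on a machine or within a job.

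Two links *conflict* if they contain consecutive endpoints of one job. A link conflicts with at most four others, so we can greedily choose at least $(N-n)/5$ links without conflicts. Fix all other endpoints. Each chosen link then has its own interval of allowed shifts, with finite integer bounds.

View a link from a piece of $i$ to a piece of $k$ as an arc $i\to k$. The processing times are preserved exactly when the shifts form a circulation. Start from the zero circulation and insert the arcs one at a time. Whenever the arcs strictly between their bounds contain an undirected cycle, push along it until some arc reaches a bound. With dynamic trees (Sleator and Tarjan, 1983), this takes $O(N\log N)$ operations.

At the end, fewer than $n$ chosen links are strictly between their bounds. At most $2n$ are stopped by the first or last endpoint of a job $j$ reaching $r_j$ or $C_j$. Each remaining chosen link makes a different pair of consecutive endpoints coincide. We can select half of these pairs so that they are disjoint, and deleting a pair removes one piece. Thus at least $(N-16n)/10$ pieces disappear, which is at least $N/20$ when $N\ge32n$. We repeat while $N\ge32n$, and the running times form a geometric series. ∎

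**Theorem 3.** *For every agreeable convex instance, an integral schedule that is optimal among all preemptive schedules can be computed with $O(n\log(2p_n))$ shortest path computations, and $O(n^2\log n\log(2p_n))$ operations in total.*

**Proof.** Assume first that the marginal costs are positive. For $h\ge0$, let $I^h$ be the agreeable convex instance with
$$r_j^h=\lceil r_j/2^h\rceil,\qquad p_j^h=\lceil p_j/2^h\rceil,\qquad c_j^h(t)=c_j\bigl(2^h(t+1)-1\bigr).$$
Instance $I^0$ is the given one.

For $h=\lceil\log_2p_n\rceil$, all jobs have unit length. Put $C_j=\max(r_j^h,C_{j-m})+1$, with $C_i=0$ for $i\le0$. This defines an ordered schedule. By induction, the $j$-th smallest completion time of any integral schedule is at least $C_j$. So, by Lemma 1, this schedule is optimal among integral schedules. By Theorem 1, its exchange graph has no negative cycle. The Bellman–Ford algorithm on the sparse graph above finds a potential in $O(n^2\log n)$ operations, and Lemma 4 gives a certificate.

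Suppose now that we have an ordered schedule of $I^{h+1}$ with a certificate. Split every slot into two. Conditions (2) and (3) remain true for the instance with data
$$2r_j^{h+1},\qquad 2p_j^{h+1},\qquad c_j^{h+1}(\lfloor t/2\rfloor)=c_j^h(2\lfloor t/2\rfloor+1).$$
We reach $I^h$ by correcting the release dates in the order $1,\dots,n$, then the processing times in the same order, and then the costs in the order $n,\dots,1$. These are at most $3n$ elementary changes, and every intermediate instance is agreeable and convex.

After each change, use Theorem 2 and then Lemma 5. By optimality, Lemma 5 leaves the completion times unchanged, so the certificate remains valid by Lemma 2. The stated bounds follow. All numbers have polynomial size, since (3) gives $\alpha_j\le\sum_{k\ge j}c_k(C_k)$.

Finally, suppose that some marginal costs vanish. Let $V$ be the infimum of the cost and let $H=r_n+\sum p_j$. Deleting the periods after $r_n$ in which all machines are idle makes any schedule end by $H$. Run the algorithm with marginal costs $Kc_j(t)+1$, for a positive integer $K$. The original cost of its output is an integer in $[V,V+nH/K]$. As this holds for every $K$, the number $V$ is an integer. Hence $K=nH+1$ gives an optimal schedule. ∎

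## 4. A concave criterion

With equal processing times and one cost function common to all jobs, every instance is agreeable. The order of the completion times is then known, but this does not make the problem easy.

**Theorem 4.** *Problem $P2|pmtn,r_j,p_j=p|\sum f(C_j)$ is NP-hard when $f$ is an increasing concave piecewise linear function, given in the input by its integer breakpoints and slopes.*

**Proof.** We reduce from Subset Sum. Let $q_1,\dots,q_k$ be positive even integers, and let $E$ be an integer target with $0<E\le\sum q_i$. For $1\le i\le k+1$, put
$$W_i=3^{k+2-i},\qquad M=W_1\sum_h q_h,\qquad p=5M,\qquad \sigma_i=2M+\sum_{h<i}q_h.$$
Job $X_0$ is released at $E$. For $1\le i\le k+1$, job $Y_i$ is released at $(i-1)p+\sigma_i$ and job $X_i$ at $ip$. Let $e(J)$ be the release date of job $J$ plus $p$. Along the sequence $X_0,Y_1,X_1,Y_2,\dots$, these values increase by at least $M$ at each step.

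The slope of $f$ is $W_1+1$ before $e(Y_1)$ and $4$ after $e(Y_{k+1})$. For $1\le i\le k$, it is:

- $W_i+1$ from $e(Y_i)$ to $e(Y_i)+q_i/2$;
- $W_i-1$ from there to $e(X_i)$;
- $W_i-W_{i+1}$ from $e(X_i)$ to $e(Y_{i+1})$.

These slopes are positive and non-increasing. Put $\Phi=\sum_J\bigl(f(C_J)-f(e(J))\bigr)$. We show that $\Phi\le W_1E$ can be achieved if and only if some subset of the $q_i$ has sum $E$.

Suppose that $\Phi\le W_1E$. Let $x_i$ and $y_i$ be the total waiting times of $X_i$ and $Y_i$. All slopes are at least $1$, so each waiting time is at most $M$. Therefore
$$\Phi=(W_1+1)x_0+\sum_{i=1}^k\bigl[W_iy_i+\min(y_i,q_i-y_i)+(W_i-W_{i+1})x_i\bigr]+4(x_{k+1}+y_{k+1}).$$

For $1\le i\le k+1$, jobs $X_{i-1},Y_i,X_i$ are all alive in $[ip,C_{X_{i-1}})$. This interval has length $E+x_0$ for $i=1$, and $x_{i-1}$ otherwise. For $1\le i\le k$, jobs $Y_i,X_i,Y_{i+1}$ are all alive in $[ip+\sigma_{i+1},C_{Y_i})$, which has length $(y_i-q_i)^+$. These intervals lie in $[ip,ip+2M)$ and $[ip+2M,ip+4M)$ respectively, so they are pairwise disjoint. At each of their instants, one of the three jobs waits.

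Give weight $W_1$ to $X_0$, and weight $W_i$ to $X_i$ and $Y_i$. Summing the weighted waiting times, we get
$$W_1x_0+\sum_{i=1}^{k+1}W_i(x_i+y_i)\ge W_1(E+x_0)+\sum_{i=1}^kW_{i+1}\bigl(x_i+(y_i-q_i)^+\bigr).\tag{8}$$
Consequently,
$$\Phi\ge W_1E+(W_1+1)x_0+x_{k+1}+y_{k+1}+\sum_{i=1}^k\bigl[\min(y_i,q_i-y_i)+W_{i+1}(y_i-q_i)^+\bigr].$$
Each bracket is non-negative and vanishes only for $y_i\in\{0,q_i\}$. So every bracket vanishes, $x_0=x_{k+1}=y_{k+1}=0$, and (8) is tight. Tightness means that jobs wait only inside the above intervals, and only one at a time. Hence $\sum_{i=1}^k(x_i+y_i)=E+\sum_{i=1}^kx_i$, that is, $\sum y_i=E$.

Conversely, let $y_i\in\{0,q_i\}$ have sum $E$. Put $x_i=E-\sum_{h\le i}y_h$ for $1\le i\le k$. In $[ip,ip+x_i+y_i)$, let $X_i$ wait for $x_i$ time units and then let $Y_i$ wait for $y_i$ time units. No other waiting occurs. No two jobs $Y_i$ are alive together, and two jobs $X_i$ are alive together only in these intervals. So two machines suffice, and $\Phi=W_1E$. ∎

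## 5. Consequences on classical criteria

For $\sum w_jT_j$ with integer data, the marginal cost of job $j$ is $0$ before $d_j$ and $w_j$ from $d_j$ on. Theorem 3 therefore solves the problem that Prot et al. (2013) denote by
$$P|pmtn,(r_j^+,p_j^+,d_j^+,w_j^-)|\textstyle\sum w_jT_j.$$
This includes the agreeable versions of $\sum C_j$, $\sum w_jC_j$ and $\sum T_j$. In particular, $P|pmtn,r_j,p_j=p|\sum C_j$ is solved in $O(n^2\log n\log(2p))$ operations.

The open shop problem $O|r_j,p_{ij}=1|\sum C_j$ is equivalent to the case $p=m$ restricted to integral schedules (Brucker et al., 1993). Its optimal completion times are thus found in $O(n^2\log n\log(2m))$ operations.

For the total completion time, certificates take a simple form. Call a finite sequence of job sets $\{1,\dots,n\}=J_1\supseteq J_2\supseteq\cdots$ *admissible* if every $j\in J_{a+1}$ is followed by at least $m$ larger jobs in $J_a$. Let $s_a(j)$ be the $m$-th smallest of these jobs.

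**Theorem 5.** *For integer data with $r_1\le\dots\le r_n$ and $p_1\le\dots\le p_n$,*
$$\min\sum_j(C_j-r_j-p_j)=\max\sum_{a\ge1}\ \sum_{j\in J_{a+1}}\bigl(r_j+p_j-r_{s_a(j)}\bigr),$$
*where the minimum is over preemptive schedules and the maximum is over admissible sequences.*

**Proof.** Here $c_j(t)=1$. By Lemma 2, Theorem 1 and (3), the optimum of $\sum C_j$ is the maximum of $L(\alpha)$ over positive integer vectors $\alpha$. Put $J_a=\{j:\alpha_j\ge a\}$. We have
$$\inf G_j=r_j-\int_{r_j}^\infty(\alpha_j-1-\theta_j(t))^+dt.$$
If the sequence is not admissible, one of these integrals is infinite. Otherwise, for $1\le a<\alpha_j$, the inequality $\theta_j(t)<a$ holds exactly when $t<r_{s_a(j)}$. The integral then equals $\sum_{a=1}^{\alpha_j-1}(r_{s_a(j)}-r_j)$. Substituting in $L(\alpha)$ gives the formula. ∎

## 6. Conclusion

For agreeable convex instances with positive marginal costs, optimal ordered schedules are characterized by the absence of negative cycles. This leads to a combinatorial algorithm for all agreeable convex instances, whose running time is quadratic in $n$ up to logarithmic factors and does not depend on $m$. With a concave criterion, the problem is NP-hard even on two machines.

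Three questions remain. The first is whether the factor $\log(2p_n)$ can be replaced with a small function of $n$, as it can for minimum cost flows. The second is whether several updates can share their work, so that $P|pmtn,r_j,p_j=p|\sum C_j$ is solved in subquadratic time for every $m$. Finally, the reduction of Theorem 4 uses exponentially large numbers, and we do not know whether the concave problem is strongly NP-hard when $m$ is part of the input.
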